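# Hamiltonian Dynamics Learning without Geometry: The Boundary of Efficient Process Characterization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Constant-time evolution on a known lattice can be learned in polynomial time from black-box access. We determine when this remains possible if the learner does not know which qubits interact, the couplings have arbitrary range, and their time dependence is arbitrary. Given a bound $g_m$ on the $m$-th strongest coupling of each qubit, the dynamics can be learned in diamond norm in polynomial time if and only if $\sum_m g_m^p<\infty$ for some $p<1$. The algorithm uses nonadaptive product inputs, one forward query per experiment, and single-qubit measurements. The lower bounds are unconditional and allow adaptive, inverse and controlled queries. For $n$ qubits with $\ell_p$-bounded couplings, the complexity is $n^{\Theta(1/(1-p))}$ as $p$ approaches 1 from below, $n^{\Theta(\log n)}$ at the mean-field point $p=1$, and at least stretched exponential beyond it. Power-law interactions with exponent $\alpha$ in $D$ dimensions are therefore efficiently learnable exactly when $\alpha>D$. We also give applications to verification from process fidelity and to benchmarking at constant noise rates.

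---

An analog quantum simulator runs a pulse sequence and implements a many-body unitary. Characterizing that unitary without assumptions takes exponentially many experiments [2], so efficient methods must use physical structure. Constant-depth circuits can be learned because every observable stays inside a light cone of constant size [3]. Continuous evolution has no strict light cone. Wu, Zhang, Wang and Yuan [1] addressed this case with a cluster expansion, and gave a polynomial-time protocol for a product of constantly many evolutions under geometrically local Hamiltonians.

Their protocol enumerates connected clusters, so it needs a known interaction graph of bounded degree. Both requirements can fail in practice. Trapped ions, Rydberg atoms and cavity systems couple every pair of qubits, and crosstalk can connect qubits that the designer believes are independent. Hamiltonian learning algorithms can find an unknown interaction structure, but they let the learner choose the evolution time [5–7], or assume a single generic time-independent Hamiltonian [8]. They do not apply to a black box containing several quenches or a driven evolution. This leaves a basic question: *which interactions generate dynamics that can be learned efficiently when nothing is known about their layout?*

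We answer it with a necessary and sufficient condition on the sorted coupling strengths. Geometry plays no role in the condition. A bound on the total coupling of each qubit, the usual assumption of many-body theory, just fails to be enough.

| Couplings at each qubit | Examples | Cost at constant diamond error |
|---|---|---|
| $\ell_p$-bounded, $1/2<p<1$ | unknown bounded-degree graphs; power laws with $\alpha>D$ | $n^{\Theta(1/(1-p))}$ |
| $\ell_1$-bounded | mean-field couplings of size $1/n$ | $n^{\Theta(\log n)}$ |
| $\ell_p$-bounded, $p>1$ | power laws with $0<\alpha<D$ | at least $\exp(\Omega(n^{1-1/p}))$ |

*Table I. Worst-case cost over each class, at fixed evolution time. Upper bounds count total running time, and lower bounds count only queries.*

**Hamiltonian dynamics learning** — Consider an $n$-qubit Hamiltonian and its evolution,

$$H(u)=\sum_{B\subseteq[n],\ 1\le |B|\le\Lambda}h_B(u),\qquad U=\mathcal T\exp\Big(-i\int_0^tH(u)\,du\Big).$$

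Each term $h_B(u)$ acts on $B$ and is piecewise continuous in $u$. Its *coupling strength* is $J_B=\sup_u\|h_B(u)\|$. The locality $\Lambda\ge2$ and the time $t>0$ are arbitrary constants. Let $\mathcal C_p$ be the class of unitaries generated in this way with

$$\max_{j\in[n]}\ \sum_{B\ni j}J_B^{\,p}\le 1.\tag{1}$$

Any other constant on the right can be absorbed into $t$. The classes grow with $p$. After rescaling time, the model of Ref. [1] lies in $\mathcal C_{1/2}$, even if its Hamiltonians live on different, unknown graphs.

**Problem 1 (Dynamics learning without geometry).** *Given $\Lambda,t,p$ and black-box access to $U\in\mathcal C_p$, output a circuit for a channel $\mathcal V$ such that $\|\mathcal V-\mathcal U\|_\diamond\le\epsilon$ with probability at least $1-\delta$, where $\mathcal U=U(\cdot)U^\dagger$.*

The learner cannot stop the evolution early. It knows neither the supports nor the time dependence of the terms.

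**Quantum learning algorithm** — We use the sewing identity of Refs. [10,3,1]. Let $\mathsf S$ swap two $n$-qubit registers. Then

$$U\otimes U^\dagger=\mathsf S\prod_{i=1}^n\Sigma_i,\qquad \Sigma_i=\frac12\Big(I+\sum_{\sigma\in\{X,Y,Z\}}U^\dagger\sigma_iU\otimes\sigma_{n+i}\Big).\tag{2}$$

It is therefore enough to learn each $U^\dagger\sigma_iU$ to error $O(\epsilon/n)$ in operator norm.

The existence of a simple approximation to this operator does not suffice. Experiments measure the Pauli coefficients of the true operator, which differ from those of the approximation, and the differences accumulate over the terms. We need a formula in the true coefficients. The following lemma provides one. Here $|P|$ is the weight of the Pauli operator $P$.

**Lemma 1 (Universal filter).** *Let $1/2\le p\le1$, $\ell\ge1$ and $0<\eta<1$. There are an integer $M=O(\ell+\log(1/\eta))$, a number $L=e^{O(M)}$, and explicit weights $\omega_0,\dots,\omega_M\in[0,1]$ with the following property. For every $U\in\mathcal C_p$ and every Pauli operator $O$ of weight $\ell$, the operator $A=U^\dagger OU=\sum_Pa_PP$ satisfies*

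$$\Big\|A-\sum_{|P|\le M}\omega_{|P|}\,a_PP\Big\|\le\eta,\qquad \sum_{|P|\le M}|a_P|^p\le L.\tag{3}$$

*The quantities $M,L,\omega_d$ depend only on $\Lambda,t,\ell,\eta$. The implied constants depend only on $\Lambda,t$.*

The proof, in Appendix C, rests on a multi-point Lieb–Robinson bound that involves no metric. This bound shows that a depolarized copy of $A$ stays bounded when the noise strength is made slightly complex. The filter then extrapolates from complete noise to zero noise.

For $p<1$, Eq. (3) shows that the low-weight coefficients smaller than $\xi$ contribute at most $\xi^{1-p}L$ in total. We find the others by a Goldreich–Levin search [11], which needs no interaction graph.

> **Algorithm 1: Dynamics learning without geometry**
>
> **Input:** access to $U$, accuracy $\eta=\epsilon/(12n)$, and a threshold $\xi$ (Appendix E).
>
> For each of the $3n$ single-qubit Pauli operators $O$:
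> 1. For $m=1,\dots,n$, draw pairs of random product stabilizer states that are independent on the first $m$ qubits and equal on the rest. Apply $U$ to each state separately and measure $O$.
> 2. From the correlations within pairs, grow a list of Pauli strings one qubit at a time. The final list contains every $P$ with $|P|\le M$ and $|a_P|\ge\xi$.
> 3. Estimate the listed coefficients, shrink them toward zero by $\xi$, and form $\hat A=\sum_P\omega_{|P|}\hat a_PP$.
>
> Substitute these estimates into Eq. (2) to obtain $\hat\Sigma_i$, and compile $V=\mathsf S\prod_i\exp[\frac{i\pi}{2}(I-\hat\Sigma_i)]$.
>
> **Output:** $\mathcal V(\rho)=\mathrm{Tr}_{>n}[V(\rho\otimes I/2^n)V^\dagger]$.

**Theoretical guarantee** — The *cost* of the algorithm is the sum of its number of queries, its classical running time and the size of its output circuit.

**Theorem 1 (Upper bounds).** *There is a constant $C=C(\Lambda,t)$ such that the following hold for $n\ge2$ and $0<\epsilon,\delta\le1/2$.*

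*(a) For $1/2\le p<1$, Algorithm 1 solves Problem 1 at cost $(n/\epsilon)^{C/(1-p)}\log(1/\delta)$.*

*(b) For $p=1$, it solves Problem 1 at cost $n^{C\log(n/\epsilon)}\log(1/\delta)$.*

*(c) For $p=1$, if the error is measured by the trace distance between Choi states, the cost is $(n/\epsilon)^C\log(1/\delta)$.*

The divergence in (a) and the quasi-polynomial cost in (b) are both unavoidable.

**Theorem 2 (Lower bounds).** *Fix any $t>0$. Consider an algorithm that solves Problem 1 with $\epsilon=1/2$ and $\delta=1/3$. It may use ancillas, unlimited computation, and adaptive queries to $U$, $U^\dagger$ and their controlled versions. Already for $\Lambda=2$, it needs*

*(a) $\Omega\big(n^{p/(6(1-p))}\big)$ queries if $1/2<p<1$;*

*(b) $n^{\Omega(\log n)}$ queries if $p=1$;*

*(c) $\exp\big(\Omega(n^{1-1/p}\log n)\big)$ queries if $p>1$.*

*For $\Lambda=3$, parts (a) and (c) hold even when $U$ is a product of four time-independent evolutions. For such products, part (b) holds with the bound $n^{\Omega(\log n/\log\log n)}$.*

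The hard instances in Appendix F act almost trivially unless a large register is polarized along a hidden direction. Part (b) also uses an exact constant-time construction of a gate with $r$ controls and strength $e^{-O(r)}$.

Together, the two theorems classify all decay laws. For a sequence $g_1\ge g_2\ge\dots\ge0$, let $\mathcal C(g)$ be the class of evolutions in which the $m$-th largest coupling at each qubit is at most $g_m$.

**Theorem 3 (Dichotomy).** *For any fixed $\Lambda\ge2$, $t>0$ and sequence $g$, the following are equivalent.*

1. *$\sum_mg_m^p<\infty$ for some $p<1$.*
2. *$\mathcal C(g)$ can be learned in diamond norm at cost $\mathrm{poly}(n,1/\epsilon)$, from nonadaptive product inputs and single-qubit measurements.*
3. *$\mathcal C(g)$ can be learned to diamond error $1/2$ with $\mathrm{poly}(n)$ queries by some algorithm of the kind allowed in Theorem 2.*

Thus entanglement, time reversal and unlimited computation never move a decay law across the boundary. For example, $g_m=m^{-1.01}$ is efficiently learnable, while the summable sequence $g_m=1/(m\log^2(m+1))$ is not.

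**Applications** — The following consequences are proved in Appendix G.

*Long-range simulators.* Place the qubits on a $D$-dimensional cubic lattice of side $n^{1/D}$. Allow bounded fields and two-body couplings with $J_{ij}\le|i-j|^{-\alpha}$.

**Corollary 1.** *For $\alpha>D$, constant-time dynamics can be learned in polynomial time, without knowing the positions of the qubits. For $\alpha=D$, learning requires $n^{\Omega(\log n/\log\log n)}$ queries. For $0\le\alpha<D$, it requires $\exp(\Omega(n^{1-\alpha/D}))$ queries.*

The efficient regime includes van der Waals interactions, planar dipolar arrays, and ion chains with $\alpha>1$.

*Quantum computation verification.* Process fidelity measures average behavior, whereas a computation may have to be correct on a particular input. For $p<1$, the first controls the second.

**Corollary 2.** *Let $U,U'\in\mathcal C_p$ with $1/2\le p<1$, and let $F=|2^{-n}\mathrm{Tr}\,U^\dagger U'|^2$. Then*

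$$\|\mathcal U-\mathcal U'\|_\diamond\le C'n\,(1-F)^{(1-p)/C'},\qquad C'=C'(\Lambda,t).$$

*In $\mathcal C_1$ there are pairs with $1-F=n^{-\Omega(\log n)}$ and diamond distance at least $\sqrt2$.*

*Noisy device benchmarking.* Ref. [1] treats depolarizing noise of strength $O(\epsilon/n^2)$ and asks about stronger noise. Our proof of Lemma 1 does not use unitarity, so it covers constant noise rates and unknown correlated noise.

**Corollary 3.** *Let $\Phi$ be a constant-time Lindbladian evolution whose terms satisfy Eq. (1) with $1/2\le p<1$ (see Appendix B). For any set $R$ of output qubits, one can learn a linear map within diamond distance $\epsilon$ of $\mathrm{Tr}_{[n]\setminus R}\circ\Phi$, at cost $\mathrm{poly}(n,2^{|R|},1/\epsilon)\log(1/\delta)$.*

This predicts any chosen $O(\log n)$ output qubits on every $n$-qubit input state.

**Discussion and outlook** — Constant-time dynamics is efficiently learnable exactly when the sorted couplings decay polynomially faster than $1/m$. At the mean-field point, learning on average remains polynomial, while learning on all inputs takes $n^{\Theta(\log n)}$ queries.

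Three questions remain. First, our constant $C$ is doubly exponential in $t$. We do not improve the exponent stated in Ref. [1] for known lattices, and we have not determined the optimal dependence on $t$. Second, Corollary 3 concerns output marginals, and does not learn the entire noisy channel. Third, the lower bounds use engineered couplings, so particular experimental models beyond the threshold may still be easy.

# Supplementary Information

## Appendix A: Comparison to related works

### 1. Hamiltonian learning

Refs. [5,6] learn time-independent generators of unknown structure, including power laws, from suitably short evolutions. Ref. [7] avoids short evolutions but still chooses their durations. Ref. [8] uses one fixed time and finds a generic Hamiltonian as a conserved quantity, which a driven evolution need not have. Ref. [9] learns time-dependent generators by probing intermediate times. In Problem 1 only the final unitary is available, and it does not determine the generator.

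### 2. Quantum circuit and process learning

The closest work is Ref. [1]. We take from it the problem and the idea of exponentiating the learned swap operators. Ref. [3] learns constant-depth circuits of unknown architecture. Ref. [4] uses inverse queries to learn unitaries whose evolved Pauli generators are exactly sparse. Ref. [13] predicts observables of arbitrary processes on average over inputs, and Ref. [14] treats noisy random circuits. To our knowledge, Theorem 1(a) is new even for an unknown graph of bounded degree.

Our results also limit what sparsity arguments can achieve. By Lemma 1, the evolved single-qubit observables of $\mathcal C_1$ are close in operator norm to operators of polynomial Pauli $\ell_1$ norm. By Theorem 2(b), that property does not imply efficient learning.

### 3. Techniques

Ref. [15] bounds nested commutators for short-range lattice systems, and Ref. [16] bounds the growth of operator weight under few-body interactions. Our Lemma 3 bounds a weighted sum over all locations of the commutators. The cluster count is of the standard Kotecký–Preiss type [18]. Obtaining sparse approximations from $\ell_p$ summability is familiar from parametric differential equations [19].

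The conformal map in Appendix C comes from Ref. [17]. Wild and Alhambra, and Ref. [1], apply it to time, whereas we apply it to a noise parameter. Quantum Goldreich–Levin algorithms appear in Refs. [12,5]. The lower bounds use the hybrid argument [20], fixed-point search [21], perfect state transfer [22], and the computation of AND by group commutators [23].

## Appendix B: Preliminary knowledge

We write $\|\cdot\|$ for the operator norm and for the norm it induces on linear maps. The normalized Frobenius norm is given by $\|A\|_2^2=2^{-n}\mathrm{Tr}A^\dagger A$. Unitary channels satisfy $\|\mathcal U-\mathcal U'\|_\diamond\le2\|U-U'\|$. Arithmetic operations and two-qubit gates have unit cost.

Let $E_j$ be the normalized partial trace on qubit $j$, followed by tensoring with the identity. It is a contraction. Define

$$\nabla_j=\mathrm{id}-E_j,\qquad \nabla_S=\prod_{j\in S}\nabla_j,\qquad E_S=\prod_{j\in S}E_j.$$

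The map $\nabla_S$ keeps exactly the Pauli terms whose support contains $S$, and $\|\nabla_S\|\le2^{|S|}$.

We treat closed and open systems together. After reversing the time variable, the evolved observable is $A=A(t)$, where

$$\dot A(u)=\sum_B\mathcal L_B(u)A(u),\qquad A(0)=O.$$

Each $\mathcal L_B(u)$ is a Heisenberg-picture Lindblad generator on $B$, with $\|\mathcal L_B(u)\|\le2J_B$ as a map on $n$ qubits. For closed systems, $\mathcal L_B(u)=i[h_B(t-u),\cdot\,]$. We use only three properties:

- Every partial sum of the $\mathcal L_B$ generates contractions.
- $\mathcal L_B$ commutes with $E_j$ for $j\notin B$.
- $\mathcal L_BE_B=0$.

## Appendix C: Approximating the evolved observable

Let $R$ be the support of $O$, with $|R|=\ell$. Discard the terms with $J_B=0$. Also discard the qubits that are not connected to $R$ through the remaining terms, since $A(u)$ acts trivially on them.

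### 1. Weighted clusters

A *cluster* is a set $\Gamma$ of supports $B$, possibly empty, each of whose connected components meets $R$. It *covers* the qubits in $R\cup\bigcup_{B\in\Gamma}B$. Define

$$y_B=\frac{J_B^p}{2^\Lambda e\Lambda},\qquad \mu(S)=\max_{\Gamma\text{ covers }S}\ \prod_{B\in\Gamma}y_B\in(0,1].$$

These weights appear only in the analysis.

**Lemma 2.** *We have $\sum_S\mu(S)\le6^\ell$. Moreover, if $j\in B$ and $S'=(S\setminus B)\cup\{j\}$, then $\mu(S)\ge y_B\,\mu(S')$.*

*Proof.* Adding $B$ to a cluster that covers $S'$ gives a cluster that covers $S$. Since $y_B\le1$, this proves the second claim.

For the first, put $z_B=2^\Lambda y_B$, so that $\sum_{B\ni j}z_B\le1/(e\Lambda)$. Sum $\prod z_B$ over the empty family and all connected families of at most $m$ supports that touch qubit $j$. Let $Z_m$ be the maximum of this sum over $j$.

Remove from such a family all members that contain $j$. Each remaining component has at most $m-1$ members and touches a qubit of a removed member. Different components touch different qubits. Hence

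$$Z_m\le\max_j\prod_{B\ni j}\big(1+z_BZ_{m-1}^\Lambda\big)\le\exp\Big(\frac{Z_{m-1}^\Lambda}{e\Lambda}\Big).$$

Since $Z_0=1$, induction gives $Z_m\le e^{1/\Lambda}$.

A cluster $\Gamma$ is a disjoint union of such families, one for each $j\in R$. It covers at most $2^{\ell+\Lambda|\Gamma|}$ sets $S$. Therefore

$$\sum_S\mu(S)\le2^\ell\sum_\Gamma\prod_{B\in\Gamma}z_B\le(2e^{1/\Lambda})^\ell\le6^\ell.\qquad\square$$

### 2. A multi-point Lieb–Robinson bound

**Lemma 3.** *Let $c=6\Lambda8^\Lambda$ and $w=e^{-ct}$. If Eq. (1) holds with $1/2\le p\le1$, then*

$$\sum_Sw^{|S|}\|\nabla_SA\|\le2^\ell,\qquad \sum_Sw^{|S|}\|\nabla_SA\|^p\le6^\ell.\tag{C1}$$

*Proof.* Put $\nu_S(u)=\|\nabla_SA(u)\|$, so that $\nu_S(0)$ is 1 for $S\subseteq R$ and 0 otherwise. We have

$$\frac{d}{du}\nabla_SA=\sum_{B\cap S=\emptyset}\mathcal L_B\nabla_SA+\sum_{B\cap S\ne\emptyset}\nabla_{S\cap B}\,\mathcal L_B\,(\mathrm{id}-E_B)\,\nabla_{S\setminus B}A.$$

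The first sum generates contractions. In the second, substitute

$$\mathrm{id}-E_B=\sum_{j\in B}E_{\{i\in B:\,i<j\}}\nabla_j.$$

The function $\nu_S$ is Lipschitz, and Duhamel's formula gives, for almost every $u$,

$$\dot\nu_S\le2^{\Lambda+1}\sum_{B\cap S\ne\emptyset}J_B\sum_{j\in B}\nu_{(S\setminus B)\cup\{j\}}.\tag{C2}$$

No set on the right is larger than $S$. This is why the argument works for every $t$.

Let $\beta=(1-p)/p\in[0,1]$ and define

$$G(u)=\sum_Se^{-cu|S|}\mu(S)^{-\beta}\nu_S(u).$$

Differentiate, insert Eq. (C2), and group the terms by $S'=(S\setminus B)\cup\{j\}$. Given $S'$, a qubit $j\in S'$ and a support $B\ni j$, there are at most $2^\Lambda$ possible sets $S$. Each has $|S|\ge|S'|$, and $\mu(S)^{-\beta}\le y_B^{-\beta}\mu(S')^{-\beta}$ by Lemma 2. Thus

$$\dot G\le\sum_{S'}e^{-cu|S'|}\mu(S')^{-\beta}\nu_{S'}\,|S'|\Big(-c+2^{2\Lambda+1}\max_j\sum_{B\ni j}J_By_B^{-\beta}\Big).$$

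Since $1-p\beta=p$, we have $J_By_B^{-\beta}\le2^\Lambda e\Lambda J_B^p$. By Eq. (1), the bracket is at most $-c+2e\Lambda8^\Lambda<0$. Hence $G(t)\le G(0)=2^\ell$.

Because $\mu\le1$, this proves the first inequality. The second follows from Hölder's inequality and Lemma 2:

$$\sum_Sw^{|S|}\nu_S^p\le\sum_S\big(w^{|S|}\mu(S)^{-\beta}\nu_S\big)^p\mu(S)^{1-p}\le G(t)^p\Big(\sum_S\mu(S)\Big)^{1-p}\le6^\ell.\qquad\square$$

### 3. Analytic continuation in the noise strength

*Proof of Lemma 1.* Consider the operator-valued polynomial

$$f(x)=\sum_Px^{|P|}a_PP=\prod_j(E_j+x\nabla_j)A.$$

For $x\in[0,1]$, each map $E_j+x\nabla_j=(1-x)E_j+x\,\mathrm{id}$ is a contraction. For such $x$ and complex $\zeta$ with $|\zeta|\le w$, Lemma 3 gives

$$\|f(x+\zeta)\|=\Big\|\sum_S\zeta^{|S|}\prod_{j\notin S}(E_j+x\nabla_j)\,\nabla_SA\Big\|\le2^\ell.\tag{C3}$$

Set $q=e^{-2/w}$ and

$$\phi(z)=\frac w2\log\frac1{1-(1-q)z}.$$

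This function has nonnegative Taylor coefficients, with $\phi(0)=0$ and $\phi(1)=1$.

On the disk $|z|\le z_*:=(1-q/2)/(1-q)$, the number $1-(1-q)z$ has positive real part and modulus in $[q/2,2]$. Hence

$$|\mathrm{Im}\,\phi|\le\frac{\pi w}4,\qquad-\frac w2\log2\le\mathrm{Re}\,\phi\le1+\frac w2\log2.$$

So $\phi(z)$ lies within distance $w$ of $[0,1]$, and Eq. (C3) applies.

Write $f(\phi(z))=\sum_mF_mz^m$. Cauchy's estimate and $1/z_*\le1-q/2$ give $\|F_m\|\le2^\ell(1-q/2)^m$. Since $f(\phi(1))=A$,

$$\Big\|A-\sum_{m\le M}F_m\Big\|\le\frac{2^{\ell+1}}qe^{-qM/2}\le\eta\qquad\text{for}\quad M=\Big\lceil\frac2q\log\frac{2^{\ell+1}}{q\eta}\Big\rceil.$$

Let $\omega_d$ be the sum of the coefficients of $z^0,\dots,z^M$ in $\phi(z)^d$. Then $0\le\omega_d\le\phi(1)^d=1$, and $\omega_d=0$ for $d>M$. These weights can be computed in $\mathrm{poly}(M)$ time. By construction $\sum_{m\le M}F_m=\sum_P\omega_{|P|}a_PP$, which proves the first inequality in Eq. (3).

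Finally, there are $3^{|S|}$ Pauli operators with support $S$. Each satisfies $|a_P|=2^{-n}|\mathrm{Tr}(P\,\nabla_SA)|\le\|\nabla_SA\|$. By Eq. (C1),

$$\sum_{|P|\le M}|a_P|^p\le6^\ell(3/w)^M=:L.$$

Since $M\ge\ell$, we have $L=e^{O(M)}$. $\square$

## Appendix D: Learning the coefficients from randomized experiments

**Lemma 4.** *Let $A=\Phi^\dagger(O)=\sum_Pa_PP$ for a channel $\Phi$ and a Pauli operator $O$, and let $0<\xi\le1$. Using nonadaptive product inputs and measurements of $O$, one can find at cost $\mathrm{poly}(n,9^M/\xi)\log(1/\delta)$ a sparse vector $\hat a$ such that, with probability at least $1-\delta$,*

$$|\hat a_P-a_P|\le\min\{2\xi,|a_P|\}\qquad\text{for all }|P|\le M.\tag{D1}$$

*Proof.* Let $\psi$ be a product of independent, uniformly random single-qubit stabilizer states. Put $\chi_P(\psi)=\langle\psi|P|\psi\rangle$. A one-qubit calculation gives $\mathbb E[\chi_P\chi_{P'}]=3^{-|P|}\delta_{PP'}$. Measuring $O$ after applying $\Phi$ gives an outcome $y=\pm1$ with conditional mean $\sum_Pa_P\chi_P(\psi)$.

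At level $m$, draw $\psi,\psi'$ independent on the first $m$ qubits and equal on the rest. Let $y,y'$ be the outcomes of the two experiments. For a Pauli string $Q$ on the first $m$ qubits, conditioning on the shared part gives

$$\mathcal W(Q):=\mathbb E\big[yy'\chi_Q(\psi)\chi_Q(\psi')\big]=9^{-|Q|}\sum_{P'}3^{-|P'|}a_{Q\otimes P'}^2,$$

where $P'$ ranges over strings on the remaining qubits. Therefore $\sum_Q\mathcal W(Q)\le\|A\|_2^2\le1$ at each level. If $|P|\le M$ and $|a_P|\ge\xi$, every prefix $Q$ of $P$ has $\mathcal W(Q)\ge\lambda:=9^{-M}\xi^2$.

Take $O(\lambda^{-2}(n+\log(1/\delta)))$ pairs per level. By Hoeffding's inequality and a union bound over $O(4^n)$ strings, with probability $1-\delta$ all empirical values of $\mathcal W(Q)$ and of $\mathbb E[y\chi_P(\psi)]$ are within $\lambda/4$ of their means. Assume this event.

Start from the empty string. At each level, extend every retained string in all four ways, and keep the extensions with empirical $\mathcal W$ at least $\lambda/2$. Each survivor has $\mathcal W\ge\lambda/4$, so at most $4/\lambda$ survive; the algorithm aborts if more do. All the prefixes identified above survive. The search is purely classical, so the experiments are nonadaptive.

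For each final survivor with $|P|\le M$, the identity $a_P=3^{|P|}\mathbb E[y\chi_P]$ gives an estimate $\tilde a_P$ with error at most $3^M\lambda/4\le\xi$. Set

$$\hat a_P=\mathrm{sgn}(\tilde a_P)\max\{|\tilde a_P|-\xi,0\}.$$

This value lies between $0$ and $a_P$, and within $2\xi$ of $a_P$. Set all other estimates to zero. Every unlisted string of weight at most $M$ has $|a_P|<\xi$, so Eq. (D1) holds in both cases. $\square$

## Appendix E: Sewing and quantum circuit compilation

*Proof of Theorem 1.* Apply Lemma 1 with $\ell=1$ and $\eta=\epsilon/(12n)$. Apply Lemma 4 to each of the $3n$ observables, with failure probability $\delta/(3n)$. The threshold $\xi$ depends on the case. All sums below run over $|P|\le M$.

(a) Take $2\xi=(\eta/L)^{1/(1-p)}$. Then $\sum_P|\hat a_P-a_P|\le(2\xi)^{1-p}\sum_P|a_P|^p\le\eta$.

(b) Take $2\xi=\eta/(4n)^M$. There are at most $(4n)^M$ strings, so again $\sum_P|\hat a_P-a_P|\le\eta$.

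(c) Take $2\xi=\eta^2/L$. Then $\sum_P|\hat a_P-a_P|^2\le2\xi\sum_P|a_P|\le\eta^2$.

Let $\|\cdot\|_*$ denote the operator norm in cases (a) and (b), and $\|\cdot\|_2$ in case (c). Since the filter weights lie in $[0,1]$, we have $\|\hat A-A\|_*\le2\eta$. Hence $\|\hat\Sigma_i-\Sigma_i\|_*\le3\eta$.

The operator $\Sigma_i$ is the swap of qubits $i$ and $n+i$, conjugated by $U\otimes I$. Multiplying over $i$ gives $\prod_i\Sigma_i=(U^\dagger\otimes I)\mathsf S(U\otimes I)$, which proves Eq. (2). Also, $\Sigma_i$ has eigenvalues $\pm1$, so $\Sigma_i=\exp[\frac{i\pi}2(I-\Sigma_i)]$.

For Hermitian $H,H'$, Duhamel's formula gives $\|e^{iH}-e^{iH'}\|_*\le\|H-H'\|_*$. Each exponential in $V$ is therefore within $3\pi\eta/2<5\eta$ of $\Sigma_i$.

If $\hat\Sigma_i$ has $m$ Pauli terms, a first-order product formula with $O(m^2/\eta)$ steps implements its exponential to error $\eta$. This takes $O(nm^3/\eta)$ gates. Summing the errors over $i$, the compiled circuit satisfies

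$$\|V-U\otimes U^\dagger\|_*\le6n\eta=\epsilon/2.$$

In cases (a) and (b), it follows that $\|\mathcal V-\mathcal U\|_\diamond\le\epsilon$. In case (c), the left side is the Euclidean distance between the Choi vectors of the two $2n$-qubit unitaries. Tracing out the second register and its reference leaves the Choi states of $\mathcal V$ and $\mathcal U$, which are thus within $\epsilon$ in trace norm.

The total cost is $\mathrm{poly}(n,1/\eta,9^M/\xi)\log(1/\delta)$, with $M=O(\log(n/\epsilon))$. Substituting the three values of $\xi$ gives the three bounds. $\square$

## Appendix F: Query lower bounds

### 1. Hiding a polarized state

A *gadget of order $r\ge1$* is a family of $b$-qubit unitaries $W(x)$, $x\in[-1,1]$, generated in time $t$ by a Hamiltonian $H_0(u)+xH_1(u)$, such that

$$\|W(x)-I\|\le(2|x|)^r\Delta,\qquad\text{where }\Delta=\|W(1)-I\|.\tag{F1}$$

Assume $n\ge12$ and $\Delta\ge2\pi b/n$. Write $\Delta=2\sin(\gamma/2)$ with $0<\gamma\le\pi$, and let $k=\lceil\pi/(2\gamma)\rceil$. Then $\pi/2\le k\gamma\le\pi$. It follows that $k\Delta\le\pi$ and $kb\le n/2$.

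Take $k$ disjoint copies of the gadget and one shared register of $N$ *key qubits*, where $N$ is even and $n/3\le N\le n/2$. Any remaining qubits are idle. For $s\in\{\pm1\}^N$, replace $x$ in every copy by the operator

$$\Theta_s=\frac1N\sum_{a=1}^Ns_aZ_a.$$

Call the resulting evolution $U_s$. On the key basis state with $Z$ eigenvalues $z\in\{\pm1\}^N$, it acts as $W(s\cdot z/N)^{\otimes k}$.

**Lemma 5.** *Learning the family $\{I\}\cup\{U_s\}_s$ in the setting of Theorem 2 requires at least $\frac1{10}\big(\frac n{12r}\big)^{r/2}$ queries.*

*Proof.* The sector $s\cdot z=0$ gives $U_s$ the eigenvalue 1. The sector $z=s$ gives it one of the eigenvalues $e^{\pm ik\gamma}$. An equal superposition of the two eigenvectors shows that

$$\|\mathcal U_s-\mathrm{id}\|_\diamond\ge2\sin(k\gamma/2)\ge\sqrt2.$$

Test whether the learner's output is within $1/2$ of the identity channel. This test accepts the oracle $I$ with probability at least $2/3$, and each $U_s$ with probability at most $1/3$.

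For fixed $z$ and uniformly random $s$, the Gaussian moment bound gives $\mathbb E(s\cdot z/N)^{2r}\le(2r-1)!!\,N^{-r}\le(r/N)^r$. Take any unit vector $|\psi\rangle$ independent of $s$, possibly including ancillas, and decompose it according to $z$. Equation (F1) yields

$$\mathbb E_s\big\|(U_s-I)|\psi\rangle\big\|^2\le(k\Delta)^2\Big(\frac{4r}N\Big)^r\le\kappa^2,\qquad\kappa=\pi\Big(\frac{12r}n\Big)^{r/2}.\tag{F2}$$

The same bound holds for inverse and controlled queries.

Purify the learner, and replace its $N_{\rm q}$ queries to $I$ by queries to $U_s$ one at a time, starting from the last. At each replacement, the state entering that query is independent of $s$. The expected distance between the two final vectors is therefore at most $N_{\rm q}\kappa$. This distance bounds the difference of the acceptance probabilities, so $N_{\rm q}\kappa\ge1/3$. $\square$

### 2. Weak all-to-all couplings

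**Lemma 6.** *Let $r$ be a power of 3 with $12r\le n$. The bound of Lemma 5 holds for a family in which each qubit belongs to at most $n$ terms, and*

$$J_B\le\frac{60r}{t\,n^{1+1/r}}\qquad\text{for every }B.\tag{F3}$$

*The family can be chosen two-body. It can also be chosen three-body, with each evolution a product of four time-independent evolutions.*

*Proof.* In both cases we construct unitaries $K(\vartheta)$ on $b\le r+1$ qubits with

$$\|K(\vartheta)-I\|=2|\sin\vartheta|^r.\tag{F4}$$

*Two-body case.* On one qubit, let $\zeta=e^{i\pi/3}$ and $D_\zeta=\mathrm{diag}(\zeta,1)$. Following Ref. [21], define

$$G_0=e^{-i\vartheta X},\qquad G_{j+1}=G_jD_\zeta G_j^\dagger D_\zeta G_j.$$

Suppose $G_j|0\rangle=v_0|0\rangle+v_1|1\rangle$. Using $\zeta^2-\zeta+1=0$, we find

$$\langle1|G_{j+1}|0\rangle=v_1\big[1+(\zeta-1)(\zeta|v_0|^2+|v_1|^2)\big]=-(1-\zeta)^2v_1|v_1|^2.$$

Since $|1-\zeta|=1$, the off-diagonal entries of $G=G_{\log_3r}$ have modulus $|\sin\vartheta|^r$. Put $K=G^\dagger ZGZ$. Then $\|K-I\|=\|ZGZ-G\|$, which gives Eq. (F4).

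The word $K$ consists of $2r$ factors $e^{\pm i\vartheta X}$ and fixed diagonal gates. Move the diagonal gates to one end, where their product is $K(0)=I$. What remains is a product of $2r$ pulses $e^{-i\vartheta\sigma_m}$, with each $\sigma_m$ Hermitian, of norm 1, and independent of $\vartheta$.

*Four-quench case.* On qubits $0,\dots,r$, let

$$H_{\rm c}=\frac12\sum_{j=1}^r\lambda_jY_{j-1}X_j,\qquad\lambda_j=\sqrt{j(r+1-j)}.$$

The operators $\Gamma_j=Z_0\cdots Z_{j-1}X_j$ satisfy $[H_{\rm c},\Gamma_j]=i\lambda_j\Gamma_{j-1}-i\lambda_{j+1}\Gamma_{j+1}$. Up to sign, this is the matrix of $Y_1+\dots+Y_r$ on the symmetric subspace of $r$ qubits, as in Ref. [22]. So $e^{i\vartheta H_{\rm c}}X_0e^{-i\vartheta H_{\rm c}}$ is a linear combination of the $\Gamma_j$, in which the coefficient of $\Gamma_r$ has modulus $|\sin\vartheta|^r$.

The operator $Z_r$ anticommutes with $\Gamma_r$ and commutes with the other $\Gamma_j$. Therefore

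$$K=\big(e^{i\vartheta H_{\rm c}}X_0e^{-i\vartheta H_{\rm c}}Z_r\big)^2$$

satisfies Eq. (F4). Moving the Pauli gates to one end cancels them. This leaves four evolutions under Pauli conjugates of $\pm H_{\rm c}$, whose coefficients are at most $(r+1)/4$.

*Parameters.* In either case, choose $\theta\in(0,\pi/2]$ with $\sin^r\theta=\pi b/n$, and set $W(x)=K(\theta x)$. Then $\Delta=2\pi b/n$. Equation (F1) follows from $|\sin\theta x|\le\frac\pi2|x|\sin\theta$. Since $b\le2^r$, we have

$$\theta\le\frac\pi2\Big(\frac{\pi b}n\Big)^{1/r}\le10\,n^{-1/r}.$$

Divide the time $t$ equally among the pulses or quenches. After substituting $\Theta_s$, every coupling is at most $2r\theta/(tN)$, which gives Eq. (F3). A gadget qubit belongs to at most $2N\le n$ terms, and a key qubit to at most $kb\le n$. $\square$

### 3. The tight bound at $p=1$

For $p=1$, Eq. (F3) permits only $r=O(\log n/\log\log n)$. To reach $r=\Theta(\log n)$, we use a recursion on a tree in which the most frequently repeated pulses act on the fewest qubits.

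**Lemma 7.** *For every fixed $t>0$, the bound of Lemma 5 holds for a two-body family in $\mathcal C_1$ with $r=\Theta(\log n)$.*

*Proof.* Write $[\![A,B]\!]=ABA^{-1}B^{-1}$. For unitaries, $\|[\![A,B]\!]-I\|=\|[A,B]\|$. Inverting a pulse sequence, or conjugating it by single-qubit gates, preserves its duration and coupling strengths.

*Step 1: three controls.* Let $n_a=|1\rangle\langle1|$ on control qubit $a=1,2,3$, and let $X,Y$ act on a target qubit. Define

$$g(\tau)=\big[\!\big[\,[\![e^{-i\tau n_1X},e^{-i\tau n_2Y}]\!],\,e^{-i\tau n_3Y}\big]\!\big].$$

This consists of ten two-body pulses of unit strength and duration $\tau$. It is exactly the identity unless all three controls equal 1. In that case it equals $I+4i\tau^3X+O(\tau^4)$. So there is an absolute constant $\tau_*\le1/2$ such that, for $0<\tau\le\tau_*$, its off-diagonal entries have modulus in $[\tau^3,1/2]$.

*Step 2: a commutator identity.* On an $m$-qubit control register, let $\Pi_0$ and $\Pi_1$ project onto $|0^m\rangle$ and $|1^m\rangle$. Consider a controlled unitary

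$$T=I+\Pi_1\otimes(\Xi-I).\tag{F5}$$

Let $\bar T=I+\Pi_0\otimes(\Xi-I)$ be its conjugate by $X^{\otimes m}$. Let $G$ be a unitary on the control register, and put $v=|\langle0^m|G|1^m\rangle|$. Then

$$\big\|[\![G^\dagger\bar TG,T]\!]-I\big\|=\big\|[G^\dagger\Pi_0G,\Pi_1]\otimes(\Xi-I)^2\big\|=v\sqrt{1-v^2}\;\|\Xi-I\|^2.\tag{F6}$$

The last equality holds because the projectors have rank one and $\Xi$ is normal.

*Step 3: recursion.* Place qubits on a complete ternary tree with levels $0,\dots,h$, so that level $j$ has $3^j$ qubits. Set

$$r=3^h,\qquad\tau=\min\{\tau_*,\,t/1296\},\qquad\tau_j=8^{-(h-j)}\tau.$$

Let $T_0=e^{-i\tau_0|1\rangle\langle1|}$ on the root. For $j\ge1$, let $G_j$ apply $g(\tau_j)$ in parallel to every qubit of level $j-1$, controlled by its three children. Define

$$T_j=[\![G_j^\dagger\bar T_{j-1}G_j,\;T_{j-1}]\!].$$

We claim that $T_j$ has the form (F5), with level $j$ as its control register. This holds for $T_0$, where $\Xi$ is a phase.

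For the induction step, fix a basis state of level $j$. If one of its bits is 0, then $G_j$ leaves the parent of that bit unchanged. So $v=0$, and $T_j$ acts as the identity by Eq. (F6). If all its bits are 1, then $\tau_j^{3^j}\le v\le1/2$. This proves the claim, and shows that $\Delta_j=\|T_j-I\|$ satisfies

$$\Delta_0\ge\tau_0/2,\qquad\Delta_j\ge(\tau_j/2)^{3^j}\,\Delta_{j-1}^2.$$

Each level squares the strength but triples the number of controls. Consequently

$$\log\frac1{\Delta_h}\le\sum_{j=0}^h2^{h-j}3^j\log\frac2{\tau_j}\le r\sum_{i\ge0}\Big(\frac23\Big)^i\log\frac{2\cdot8^i}\tau=O(r).$$

The duration $t_j$ of $T_j$ obeys $t_0=\tau_0$ and $t_j=4t_{j-1}+40\tau_j$. Hence $t_h\le40\sum_j4^{h-j}\tau_j\le80\tau$.

*Step 4: the gadget.* Let $G(x)$ apply $e^{-i\tau xX}$ to each of the $r$ leaves, and set

$$W(x)=[\![G(x)^\dagger\bar T_hG(x),\;T_h]\!].$$

By Eq. (F6), $\|W(x)-I\|=v\sqrt{1-v^2}\,\Delta_h^2$ with $v=|\sin\tau x|^r\le1/2$. Therefore $\Delta\ge e^{-O(r)}$, and

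$$\frac{\|W(x)-I\|}\Delta\le\frac2{\sqrt3}\Big(\frac{\pi|x|}2\Big)^r\le(2|x|)^r.$$

The gadget has $b\le2r$ qubits. So the condition $\Delta\ge2\pi b/n$ holds for some power of 3 with $r=\Theta(\log n)$.

It remains to check Eq. (1). The sequence lasts at most $324\tau$. After substituting $\Theta_s$, the couplings at a tree qubit sum to at most 4, and those at a key qubit sum to $kr/N\le3/2$. Running the sequence four times more slowly gives Eq. (1) with $p=1$, within time $1296\tau\le t$. $\square$

### 4. Proof of Theorem 2

The families of Lemma 6 lie in $\mathcal C_p$ whenever

$$60r\le t\,n^{1+1/r-1/p}.\tag{F7}$$

For (a), take the largest power of 3 with $r<p/(1-p)$. Then $r\ge p/(3(1-p))$, and Eq. (F7) holds for large $n$. Lemma 5 gives $\Omega(n^{r/2})$ queries.

Part (b) follows from Lemma 7. For its four-quench version, Eq. (F7) with $p=1$ holds for a suitable $r=\Theta(\log n/\log\log n)$.

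For (c), take $r=\Theta(n^{1-1/p})$ with a small enough constant. Then Eq. (F7) holds, and the logarithm of the bound in Lemma 5 is $\Omega(n^{1-1/p}\log n)$. $\square$

## Appendix G: The dichotomy and its applications

*Proof of Theorem 3.* Suppose statement 1 holds. We may increase $p$ so that $p\ge1/2$. Rescaling time by the constant $(\sum_mg_m^p)^{1/p}$ places $\mathcal C(g)$ in $\mathcal C_p$, and Theorem 1(a) gives statement 2. Statement 2 implies statement 3.

Suppose statement 1 fails, and fix a power of 3, $r$. Then $g_n\ge60r/(tn^{1+1/r})$ for infinitely many $n$, since otherwise $\sum_mg_m^p$ would converge for every $p>r/(r+1)$. For these $n$, the two-body family of Lemma 6 lies in $\mathcal C(g)$, because $g$ is nonincreasing and each qubit has at most $n$ terms. Learning that family takes $\Omega(n^{r/2})$ queries. Since $r$ is arbitrary, statement 3 fails. $\square$

*Proof of Corollary 1.* For $\alpha>D$, choose $p$ with $\max\{1/2,D/\alpha\}<p<1$. Then $\sum_{j\ne i}|i-j|^{-\alpha p}$ is bounded independently of $n$, and Theorem 1(a) applies after rescaling time.

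For $\alpha\le D$, every pair of qubits is allowed a coupling of size $\Omega(n^{-\alpha/D})$. The two-body family of Lemma 6 is therefore admissible with $r=\Theta(\log n/\log\log n)$ if $\alpha=D$, and with $r=\Theta(n^{1-\alpha/D})$ if $\alpha<D$. Choose the constants small enough that $n/(12r)\ge e$. $\square$

*Proof of Corollary 2.* We have $\min_\varphi\|U-e^{i\varphi}U'\|_2^2=2-2\sqrt F\le2(1-F)$. The evolutions $A,A'$ of a single-qubit Pauli operator therefore satisfy $\|A-A'\|_2\le\nu:=\sqrt{8(1-F)}$. We may assume $0<\nu<1$, since the claim is otherwise immediate.

Each coefficient obeys $|a_P-a'_P|\le\nu^{1-p}(|a_P|^p+|a'_P|^p)$. The filter in Lemma 1 is the same for both operators, and $L\le(2/\eta)^{c'}$ for some $c'=c'(\Lambda,t)$. Thus

$$\|A-A'\|\le2\eta+2(2/\eta)^{c'}\nu^{1-p}.$$

Taking $\eta=\nu^{(1-p)/(c'+1)}$ makes the right side $O(\eta)$. Equation (2) then gives $\|\mathcal U-\mathcal U'\|_\diamond=O(n\eta)$, as claimed.

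For $p=1$, compare $I$ with any $U_s$ from Lemma 7. Their diamond distance is at least $\sqrt2$. Averaging over $z$ in place of $s$ in Eq. (F2) gives $1-F\le\|U_s-I\|_2^2\le\kappa^2=n^{-\Omega(\log n)}$. $\square$

*Proof of Corollary 3.* Appendices C and D apply to Lindbladian evolution as written. Let $\ell=|R|$ and $\eta=\epsilon/(2\cdot4^\ell)$. Using case (a) of Appendix E, learn an estimate $\hat A_O$ of $\Phi^\dagger(O)$ to operator-norm error $2\eta$, for each nonidentity Pauli operator $O$ on $R$. Allow failure probability $\delta/4^\ell$ for each, and set $\hat A_I=I$. Output the map

$$\rho\mapsto2^{-\ell}\sum_OO\,\mathrm{Tr}(\hat A_O\rho).$$

With exact estimates this is $\mathrm{Tr}_{[n]\setminus R}\circ\Phi$. For any operator $A'$, the map $\rho\mapsto2^{-\ell}O\,\mathrm{Tr}(A'\rho)$ has diamond norm at most $\|A'\|$. The total error is therefore at most $4^\ell\cdot2\eta=\epsilon$. Since $M=O(\ell+\log(1/\epsilon))$, the cost is $\mathrm{poly}(n,2^\ell,1/\epsilon)\log(1/\delta)$. $\square$
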